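# A short convergence proof for a feasible method for convex low-rank SDP problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we revisit the rank-support-adaptive feasible method of Tang and Toh for convex semidefinite programming. Their main convergence result has two parts: an iteration bound of $O(\epsilon_g^{-2}+\epsilon_h^{-3})$, and a local linear rate under quadratic growth. We give short, self-contained proofs of both for objectives that are only continuously differentiable. The iteration bound follows from one scalar inequality shared by the gradient and escape steps. The linear rate follows from writing the first-order convexity inequality in a basis that contains the columns of the current factor. This argument needs no distance between factors, no geodesics and no Lipschitz gradient. It also avoids a step of the original proof that fails under rotations of the factor.

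**Keywords:** semidefinite programming, Burer–Monteiro factorization, iteration complexity, Polyak–Łojasiewicz inequality

## 1 Introduction

### 1.1 Convex SDP and its low rank decomposition

Let $\phi:\mathbb S^n\times\mathbb R^p\to\mathbb R$ be convex and continuously differentiable, let $\mathcal K:\mathbb S^n\times\mathbb R^p\to\mathbb R^m$ be linear, and let $0\le k\le n$. We study the problem
$$
\min\{\phi(X,x):\ \mathcal K(X,x)=b,\ X_{1:k,1:k}=I_k,\ X\in\mathbb S^n_+,\ x\in\mathbb R^p_+\}. \tag{SDP}
$$
For $r\ge k$ and $z=(R,y)\in\mathbb R^{(n-k)\times r}\times\mathbb R^p$, put
$$
I_{k,r}:=[I_k,0]\in\mathbb R^{k\times r},\qquad \widehat R:=\begin{pmatrix}I_{k,r}\\ R\end{pmatrix},\qquad \Phi(z):=(\widehat R\widehat R^\top,\ y\circ y),
$$
where $\circ$ is the entrywise product. This variant of the Burer–Monteiro factorization [3] gives
$$
\min\{f(z):=\phi(\Phi(z)):\ z\in\Omega_r\},\qquad \Omega_r:=\{z:\ \mathcal K(\Phi(z))=b\}. \tag{SDPR}
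$$

### 1.2 The feasible method and its global convergence

Tang and Toh [12] solve (SDPR) by Riemannian gradient steps, together with escape steps that enlarge the rank of $R$ and the support of $y$. Their Theorem 1 states that the method finds an $(\epsilon_g,\epsilon_h)$-stationary point in $O(\epsilon_g^{-2}+\epsilon_h^{-3})$ iterations. They import a descent result from Boumal et al. [2], compute the second-order term of a retraction, analyze a line search, and sum the decreases.

We keep the summation, which is standard for methods of this type [2, 4], and replace everything before it by one explicit step size that serves both kinds of step. This part of the note shortens the argument of [12] without changing its principle.

### 1.3 Local linear convergence

The harder part of the analysis is Theorem 2 of [12], which gives a linear rate once the rank and support are identified. It rests on a Polyak–Łojasiewicz (PL) inequality [10], derived from a quadratic growth condition modeled on Bai et al. [1]. The proof in [12] passes through the distance $\|z-z^*\|$. It bounds this distance by the gradient, using a factor perturbation lemma of Ge et al. [7]. It then bounds the objective gap by the squared distance, by integrating a Lipschitz gradient along a geodesic.

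Our proof never estimates $\|z-z^*\|$, so both steps and the Lipschitz hypothesis disappear. As in [12], convexity bounds the objective gap by the inner product of the dual slack and the primal error. We observe that, in a suitable basis, each matrix entry in this inner product is of one of three kinds:

- the error is zero;
- the slack is of the order of the gradient;
- the entry lies in a block where the error is positive semidefinite and quadratically small.

The PL inequality follows at once.

The ingredients have precedents. The quadratic smallness of the normal part of a low-rank error is a familiar tool in matrix recovery; see Wei et al. [13]. The work closest in method is that of Zhang et al. [14], who prove gradient dominance for unconstrained factorized problems by comparing the matrix error with a tangent space. Absorbing a small quadratic term into a growth condition is standard for weakly convex functions; see Liao et al. [9].

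Other related results have different hypotheses. Rebjock and Boumal [11] show that quadratic growth implies the PL inequality for $C^2$ functions, and that this fails for general $C^1$ functions. Ding et al. [6] obtain a linear rate at the exact rank for convex objectives with Lipschitz gradient and no linear constraints. Josz and Ouyang [8] transfer growth and Kurdyka–Łojasiewicz exponents through maps of constant rank, and Ding [5] studies growth for overparameterized linear SDPs. None of these results is used below.

### 1.4 Organization of this paper

Section 2 records the convexity inequality and the optimality condition. Section 3 states the algorithm and proves both convergence theorems, using only calculus and linear algebra. Section 4 concludes. Statement numbers in [12] refer to its arXiv version of December 2023.

### 1.5 Notations

Norms are Euclidean or Frobenius, and $J:=[0,I_{n-k}]\in\mathbb R^{(n-k)\times n}$. Given $z=(R,y)$ and a multiplier $\lambda\in\mathbb R^m$, we write $(X,x):=\Phi(z)$ and
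$$
(S,s):=\nabla\phi(X,x)-\mathcal K^*\lambda,\qquad Q:=JSJ^\top,\qquad g:=2\,(JS\widehat R,\ s\circ y). \tag{1}
$$
By the chain rule, $g$ is the gradient in $z$ of the Lagrangian $f(z)-\langle\lambda,\mathcal K(\Phi(z))-b\rangle$. In the notation of [12], $Q=C_{22}-\tilde{\mathcal A}^*(\lambda)$ and $s=c-B^\top\lambda$.

## 2 Optimality of (SDPR)

Let $z\in\Omega_r$ and let $(X',x')$ be feasible for (SDP). Since $\phi$ is convex and $\mathcal K(X-X',x-x')=0$, we have, for every $\lambda$,
$$
f(z)-\phi(X',x')\le\langle S,X-X'\rangle+\langle s,x-x'\rangle. \tag{2}
$$
Moreover, $X'$ has a factor with $n$ columns:
$$
X'=\begin{pmatrix}I_k&U^\top\\U&V\end{pmatrix}=\widehat{R'}\,\widehat{R'}^{\top},\qquad R':=[\,U,\ (V-UU^\top)^{1/2}\,]. \tag{3}
$$
The following optimality condition from [12] explains the stopping rule. The convergence proofs do not depend on it.

**Lemma 1.** *If $z\in\Omega_r$ and some $\lambda$ gives $g=0$, $Q\succeq0$ and $s\ge0$, then $\Phi(z)$ solves (SDP).*

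*Proof.* Take a feasible $(X',x')$ and $R'$ as in (3). Pad $R$ or $R'$ with zero columns so that they have equal width, and put $D:=R'-R$. Then
$$
\langle S,X'-X\rangle=2\langle JS\widehat R,D\rangle+\langle Q,DD^\top\rangle\ge0,\qquad \langle s,x'-x\rangle=\langle s,x'\rangle\ge0 .
$$
Now apply (2). ∎

## 3 Algorithm

### 3.1 Preliminaries

As in [12], we assume the linear independence constraint qualification throughout this section.

**Assumption 1.** There is a positive integer $\bar r\ge k$ such that, for all $r\ge\bar r$, the set $\Omega_r$ is nonempty and the derivative of $z\mapsto\mathcal K(\Phi(z))$ is surjective at each of its points.

For $r\ge\bar r$ and $z\in\Omega_r$, we now always take the multiplier $\lambda$ that minimizes $\|g\|$. Then $g$ is the projection of $\nabla f(z)$ onto the tangent space of $\Omega_r$, that is, the Riemannian gradient. The normal equations for $\lambda$ are nonsingular and their data are continuous in $z$. Hence all quantities in (1) are continuous on $\Omega_r$.

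Fix an integer $\tau\ge1$ and define
$$
\xi:=\min\{\langle Q,HH^\top\rangle+\langle s,h\circ h\rangle:\ (H,h)\in\mathbb R^{(n-k)\times\tau}\times\mathbb R^p,\ \|(H,h)\|=1\}. \tag{4}
$$
This is the smallest number among the eigenvalues of $Q$ and the entries of $s$.

**Definition 1.** A point $z\in\Omega_r$ is *$(\epsilon_g,\epsilon_h)$-stationary* if $\|g\|\le\epsilon_g$ and $\xi\ge-\epsilon_h$.

### 3.2 Gradient descent and escaping from a saddle point

A gradient step uses a retraction $\operatorname{Rtr}_z$, which maps tangent vectors at $z$ into $\Omega_r$.

An escape step appends $\tau$ zero columns to $R$ and one zero column to $y$. From this padded point it applies a second-order retraction in the direction $([0,H],[0,h])$ on the set
$$
\big\{(R',Y)\in\mathbb R^{(n-k)\times(r+\tau)}\times\mathbb R^{p\times2}:\ \mathcal K\big(\widehat{R'}\,\widehat{R'}^{\top},\operatorname{diag}(YY^\top)\big)=b\big\}.
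$$
It then replaces $Y$ by the vector of its row norms, which does not change $\operatorname{diag}(YY^\top)$. We denote the result by $\operatorname{Esc}_z(H,h)\in\Omega_{r+\tau}$.

We use only the feasibility of these two maps and the following hypothesis.

**Assumption 2.** There are $L,\rho>0$ such that, whenever $\bar r\le r\le n$ and $z\in\Omega_r$,
$$
\begin{aligned}
f(\operatorname{Rtr}_z(v))&\le f(z)+\langle g,v\rangle+L\|v\|^2,\\
f(\operatorname{Esc}_z(H,h))&\le f(z)+\langle Q,HH^\top\rangle+\langle s,h\circ h\rangle+L\|(H,h)\|^3
\end{aligned}
$$
for all tangent vectors $v$ and all pairs $(H,h)$ of norm at most $\rho$.

Assumptions 2 and 3 of [12] are the two-sided versions of these inequalities. They imply ours with $\rho=\min\{\rho_g,\rho_h\}$ and any positive $L\ge\max\{L_g/2,L_h/6\}$.

Each kind of step is described by a curve $z(t)$, a violation $a>0$ and an order $q$:

| step | $z(t)$ | $a$ | $q$ |
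|---|---|---|---|
| gradient | $\operatorname{Rtr}_z(-tg/\lVert g\rVert)$ | $\lVert g\rVert$ | $1$ |
| escape | $\operatorname{Esc}_z(tH,th)$, where $(H,h)$ solves (4) | $-\xi$ | $2$ |

In both cases, Assumption 2 gives
$$
f(z(t))\le f(z)-t^q(a-Lt)\qquad(0\le t\le\rho). \tag{5}
$$

### 3.3 The feasible method and its convergence analysis

**Algorithm 1** (Tang and Toh [12]). Choose $\epsilon_g,\epsilon_h,\gamma>0$, numbers $\epsilon_i\ge0$, and $z_0\in\Omega_{r_0}$ with $\bar r\le r_0\le n$. For $i=0,1,\dots$, do the following at $z=z_i$.

1. If $\|g\|\ge\epsilon_g$, select the gradient step. Otherwise, if $\xi<-\epsilon_h$, select the escape step. Otherwise, return $z$.
2. Choose any $t$ such that
$$
f(z(t))\le f(z)-\gamma\min\{a,a^{q+1}\}. \tag{6}
$$
3. Choose any $z_{i+1}\in\Omega_{r_{i+1}}$ with $\bar r\le r_{i+1}\le n$ and $f(z_{i+1})\le f(z(t))+\epsilon_i$.

Every run of the algorithm in [12] is a run of Algorithm 1. Its two descent tests imply (6) with $\gamma=\min\{\gamma_g,\gamma_h\}$, and its rank control and rank-support reduction are choices allowed in Step 3.

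**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that (SDP) has a finite optimal value $\phi^*$, and that $\sum_i\epsilon_i\le M<\infty$. Put $\theta:=\min\{1,\rho,1/(2L)\}$. If $\gamma\le\theta^2/2$, every step of Algorithm 1 can be carried out. For any $\gamma>0$, a run completes at most*
$$
\frac{f(z_0)-\phi^*+M}{\gamma\mu}
$$
*iterations, where $\mu:=\min\{\epsilon_g,\epsilon_g^2,\epsilon_h,\epsilon_h^3\}$. Thus the method returns an $(\epsilon_g,\epsilon_h)$-stationary point, and the number of iterations is $O(\epsilon_g^{-2}+\epsilon_h^{-3})$ for $\epsilon_g,\epsilon_h\le1$.*

*Proof.* The step size $t=\theta\min\{1,a\}$ satisfies $t\le\rho$ and $Lt\le a/2$. By (5),
$$
f(z)-f(z(t))\ge\tfrac12at^q\ge\tfrac12\theta^2\min\{a,a^{q+1}\},
$$
so Step 2 is possible when $\gamma\le\theta^2/2$. In Step 3 one can take $z(t)$ itself, refactored by (3) if its matrix has more than $n$ columns.

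A gradient step has $a\ge\epsilon_g$, and an escape step has $a>\epsilon_h$. By (6), each completed iteration therefore satisfies $f(z_{i+1})\le f(z_i)-\gamma\mu+\epsilon_i$. After $K$ iterations, feasibility gives
$$
\phi^*\le f(z_K)\le f(z_0)-K\gamma\mu+M,
$$
which is the stated bound. A point returned in Step 1 satisfies Definition 1. ∎

**Remark 1.** The constants $L$ and $\rho$ need not be known. Halve $t$, starting from $1$, until the decrease is at least $at^q/2$. By (5), this stops at some $t\ge\frac12\theta\min\{1,a\}$, so (6) holds with $\gamma=\theta^2/8$.

**Remark 2.** The retraction calculation in [12, Section 3.3] motivates the second inequality of Assumption 2, but Theorem 1 does not need it. It too can be shortened.

Extend $\Phi$ to padded variables, with $\operatorname{diag}(YY^\top)$ in place of $y\circ y$. Let $\bar z$ and $\bar g$ be $z$ and $g$ padded with zeros, and let $v=([0,H],[0,h])$. The retraction curve is $\bar z+tv+t^2w+o(t^2)$ with $w$ normal. Since $\bar z$ and $v$ occupy different columns, $\mathrm D\Phi(\bar z)v=0$. Hence $\Phi$ changes by
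$$
t^2\big[\mathrm D\Phi(\bar z)w+(J^\top HH^\top J,\ h\circ h)\big]+o(t^2).
$$
This change lies in $\ker\mathcal K$, so its inner products with $\nabla\phi(X,x)$ and $(S,s)$ agree. Therefore $f$ changes by
$$
t^2\big[\langle\bar g,w\rangle+\langle Q,HH^\top\rangle+\langle s,h\circ h\rangle\big]+o(t^2),
$$
and $\langle\bar g,w\rangle=0$ because $\bar g$ is tangent.

### 3.4 Local linear convergence of Algorithm 1

Fix $\bar r\le r\le n$ and $z^*=(R^*,y^*)\in\Omega_r$. A star on $X$, $x$ or $Q$ denotes its value at $z^*$. Define
$$
\mathcal N:=\{z\in\Omega_r:\ \operatorname{supp}y=\operatorname{supp}y^*\},\qquad \Delta:=f(z)-f(z^*),\qquad d:=\|\Phi(z)-\Phi(z^*)\|.
$$

**Assumption 3.** The point $z^*$ is $(0,0)$-stationary, $\operatorname{rank}\widehat{R^*}=r$, and there is $\alpha>0$ such that
$$
\Delta\ge\tfrac\alpha2\,d^2\qquad\text{for all }z\in\mathcal N\text{ near }z^*. \tag{7}
$$

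Assumption 4 of [12] is the same, except that it requires $\operatorname{rank}R^*=r$, which implies $\operatorname{rank}\widehat{R^*}=r$.

**Lemma 2.** *Under Assumptions 1 and 3, there is $\eta>0$ such that $\|g\|^2\ge\eta\Delta$ for all $z\in\mathcal N$ near $z^*$.*

*Proof.* The symbols $O$ and $o$ refer to $z\to z^*$ in $\mathcal N$. By (2),
$$
\Delta\le\langle S,X-X^*\rangle+\langle s,x-x^*\rangle.
$$
Off the support of $y^*$ we have $x_j=x_j^*=0$. On the support, $|y_j|$ stays away from zero and $2|s_jy_j|\le\|g\|$. Hence $\langle s,x-x^*\rangle=O(\|g\|d)$.

We turn to the matrix term. The columns of $\widehat{R^*}$ are independent, and together with those of $J^\top$ they span $\mathbb R^n$. So we can fix $N\in\mathbb R^{(n-k)\times(n-r)}$ such that $[\widehat{R^*},J^\top N]$ is invertible. For $z$ near $z^*$, put
$$
T:=[\widehat R,\ J^\top N],\qquad E:=T^{-1}(X^*-X)T^{-\top},\qquad W:=T^\top ST.
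$$
Both $T$ and $T^{-1}$ are bounded, so $\|E\|=O(d)$. Also $\langle S,X-X^*\rangle=-\langle W,E\rangle$. As $W$ and $E$ are symmetric, it suffices to consider the entries $(j,l)$ with $j\ge l$. There are three cases.

(i) *$j\le k$.* The first $k$ rows of $T$ are $[I_k,0]$. Thus $E_{jl}=(TET^\top)_{jl}=(X^*-X)_{jl}=0$.

(ii) *$j>k$ and $l\le r$.* Column $j$ of $T$ equals $J^\top u$ for a bounded vector $u$, and column $l$ equals $\widehat Re_l$. By (1), $W_{jl}=u^\top JS\widehat Re_l=O(\|g\|)$. These entries contribute $O(\|g\|d)$.

(iii) *$l>r$.* Partition $E$ and $W$ after row and column $r$, so that the remaining entries form the $(2,2)$ block. Since $X=T\operatorname{Diag}(I_r,0)\,T^\top$, we have
$$
T^{-1}X^*T^{-\top}=\begin{pmatrix}I_r+E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix}.
$$
This matrix is positive semidefinite of rank $r$, and its leading block tends to $I_r$. Its Schur complement therefore vanishes, which gives
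$$
0\preceq E_{22}=E_{21}(I_r+E_{11})^{-1}E_{12}=O(d^2).
$$
Now $W_{22}=N^\top QN$ and $Q\to Q^*\succeq0$, so
$$
-\langle W_{22},E_{22}\rangle\le\langle N^\top(Q^*-Q)N,\ E_{22}\rangle=o(d^2).
$$

Adding the contributions, we find $c>0$ such that, for $z\in\mathcal N$ near $z^*$,
$$
\Delta\le c\|g\|d+\tfrac\alpha4d^2\le c\|g\|\sqrt{2\Delta/\alpha}+\tfrac12\Delta,
$$
where the second inequality uses (7). Hence $\Delta\le(8c^2/\alpha)\|g\|^2$. ∎

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold and that $z_i\to z^*$. Suppose also that, for all large $i$, we have $z_i\in\mathcal N$ and*
$$
f(z_{i+1})\le f(z_i)-\gamma\min\{\|g_i\|,\|g_i\|^2\}, \tag{8}
$$
*where $\gamma>0$ and $g_i$ is the Riemannian gradient at $z_i$. Then $f(z_i)\to f(z^*)$ Q-linearly, and hence R-linearly. Moreover, $\Phi(z_i)\to\Phi(z^*)$ R-linearly.*

*Proof.* Put $\Delta_i:=f(z_i)-f(z^*)$. Take $\eta$ from Lemma 2, decreased if necessary so that $\gamma\eta<1$. By continuity, $g_i\to0$. For large $i$, (7), (8) and Lemma 2 give
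$$
0\le\Delta_{i+1}\le\Delta_i-\gamma\|g_i\|^2\le(1-\gamma\eta)\Delta_i .
$$
The assertion about $\Phi(z_i)$ follows from (7). ∎

**Remark 3.** Inequality (8) is the descent test for a gradient step with $\epsilon_i=0$. Together with $z_i\in\mathcal N$, it is condition (ii) of [12, Theorem 2]. Our Theorem 2 therefore contains that theorem, without its assumption that the Riemannian gradient is locally Lipschitz.

**Remark 4.** The proof of [12, Lemma 2] asserts that, near $z^*$, both $\|X-X^*\|$ and $\|g\|$ are at least a positive multiple of $\|R-R^*\|$. Both assertions fail when $r-k\ge2$. To see this, take $y=y^*$ and $R=R^*\operatorname{Diag}(I_k,P)$, where $P\ne I$ is a rotation close to the identity. Then $X=X^*$ and $g=0$, but $R\ne R^*$. That argument thus needs an extra step that aligns $R^*$ with $R$. The statement of the lemma is correct, and the proof above needs no alignment because its error term involves only $X^*-X$.

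## 4 Conclusion

We have reproved the global and local convergence theorems of Tang and Toh under hypotheses no stronger than theirs. The iteration bound comes from the scalar inequality (5). The linear rate comes from the convexity inequality (2), one change of basis and one Schur complement.
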